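# A Short Proof of the Qualification-Free Optimality Conditions for Convex Programs with Separable Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Jeyakumar characterized, without a constraint qualification, the minimizers of a real-valued convex function on $\mathbb R^m$ subject to finitely many real-valued separable convex inequalities. Their proof rests on Tseng's zero duality gap theorem. We give a short direct proof from Farkas' lemma, a one-variable estimate and basic convex analysis. It also shows that the normal cone to the feasible set is generated by the subgradients of the active constraints together with certain signed coordinate vectors.

## 1. Introduction

Let $f,g_1,\dots,g_n:\mathbb R^m\to\mathbb R$ be convex, and let $a$ be a feasible point of the program

$$(P)\qquad \text{minimize } f(x)\ \text{ over }\ C:=\{x\in\mathbb R^m: g_i(x)\le 0,\ i=1,\dots,n\}.$$

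When no constraint qualification is assumed, $a$ may be optimal although no Lagrange multiplier exists. Jeyakumar, Lee and Dinh [5] characterized optimality by a multiplier equation that holds only in the limit. Li and Jeyakumar [6, Theorem 4.3] showed that the equation can be made exact if every $g_i$ is separable. Namely, $a$ solves $(P)$ if and only if there are sequences $\{\epsilon_k\}\subset\mathbb R_+$ and $\{\lambda_k\}\subset\mathbb R^n_+$ with

$$0\in\partial f(a)+\sum_{i=1}^n\partial_{\epsilon_k}(\lambda_k^i g_i)(a)\ \text{ for all }k,\qquad \lambda_k^i g_i(a)\to0\ \text{ for all }i,\qquad \epsilon_k\to0. \tag{1}$$

The objective $f$ need not be separable.

The proof in [6], the only one known to us, uses an $\epsilon$-subdifferential sum formula and Tseng's theorem [12] that feasible separable convex programs have no duality gap. The main difficulty lies in the latter.

Here we prove the theorem in full without either result. We consider the cone $K$ of vectors that admit multiplier representations for every $\epsilon>0$. Inside it we take the cone $Q$ generated by the active subgradients and by those signed coordinate vectors that belong to $K$. This cone is finitely generated, so Farkas' lemma applies to it. A one-variable estimate shows that every relative interior point of its polar is a feasible direction, and this forces $Q$ to be the whole normal cone. The argument needs no conjugate functions, no analysis of unbounded sequences and no iterative reduction of the constraints.

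Several earlier ideas are close to ours. Treating separately the constraints that vanish on the whole feasible set, through the directions in which they are constant, is the approach of Ben-Tal, Ben-Israel and Zlobec [2], Abrams and Kerzner [1] and Wolkowicz [13]. It developed into the facial reduction of Borwein and Wolkowicz [4]; see Scott [10] for a recent version. The case distinction in the proof of Theorem 3.2 is a form of this idea, and the use of a relative interior point to detect implicit equalities is standard for polyhedra. Our contribution is the choice of $Q$ which, with Lemma 3.1, produces the $\epsilon$-multipliers in one step. Related qualification-free duality theorems are due to Rockafellar, for faithfully convex programs [8] and monotropic programs [9], to Bertsekas [3], and to Suzuki and Kuroiwa [11]. None of these results is used below.

Section 2 lists the textbook facts that we need. Section 3 computes the normal cone. Section 4 deduces the optimality conditions and gives an example.

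## 2. Preliminaries on Convex Sets and Functions

Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$, and put $E:=\{\pm e_1,\dots,\pm e_m\}$. For a convex function $g:\mathbb R^m\to\mathbb R$ and $\epsilon\ge0$, write

$$\partial_\epsilon g(a):=\{v:\langle v,x-a\rangle\le g(x)-g(a)+\epsilon\ \text{ for all }x\in\mathbb R^m\},\qquad \partial g(a):=\partial_0g(a).$$

The polar of a set $Q$ is $Q^\circ:=\{d:\langle q,d\rangle\le0\text{ for all }q\in Q\}$. The normal cone to a convex set $C$ at $a\in C$ is $N_C(a):=(C-a)^\circ$. The relative interior is denoted by $\operatorname{ri}$.

We use four facts from [7].

**(F1)** A convex function $g:\mathbb R^m\to\mathbb R$ is continuous, $\partial g(a)$ is nonempty, convex and compact, and the directional derivative satisfies $g'(a;d)=\max_{s\in\partial g(a)}\langle s,d\rangle$ [7, Corollary 10.1.1, Theorem 23.4].

**(F2)** (Farkas' lemma.) A finitely generated convex cone $Q$ satisfies $Q^{\circ\circ}=Q$ [7, Theorems 14.1, 19.1].

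**(F3)** If $T\subseteq\mathbb R^m$ is nonempty and convex, then $\operatorname{ri}T$ is dense in $T$. A linear function that attains its maximum over $T$ at a point of $\operatorname{ri}T$ is constant on $T$ [7, Theorems 6.3, 32.1].

**(F4)** A point $a$ of a convex set $C$ minimizes a convex function $f:\mathbb R^m\to\mathbb R$ over $C$ if and only if $0\in\partial f(a)+N_C(a)$ [7, Theorem 27.4].

A function $g:\mathbb R^m\to\mathbb R$ is *separable* if $g(x)=\sum_{l=1}^m\varphi_l(x_l)$ for some functions $\varphi_l:\mathbb R\to\mathbb R$. If $g$ is also convex, then so is each $\varphi_l$, and varying one coordinate at a time gives

$$\partial g(a)=\partial\varphi_1(a_1)\times\dots\times\partial\varphi_m(a_m). \tag{2}$$

Thus $\partial g(a)$ is a compact box, and hence the convex hull of finitely many points.

## 3. Separable Convex Inequalities and Their Normal Cones

Throughout this section $g_1,\dots,g_n:\mathbb R^m\to\mathbb R$ are separable and convex, $a\in C$, and $I:=\{i:g_i(a)=0\}$. Define

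$$S_\epsilon:=\bigcup\Big\{\sum_{i=1}^n\partial_\epsilon(\lambda^ig_i)(a):\ \lambda\in\mathbb R^n_+,\ \lambda^i=0\text{ for }i\notin I\Big\},\qquad K:=\bigcap_{\epsilon>0}S_\epsilon .$$

Adding and scaling the defining inequalities gives $S_\epsilon+S_\delta\subseteq S_{\epsilon+\delta}$ and $tS_\epsilon\subseteq S_{t\epsilon}$ for $t>0$. So $K$ is a convex cone. It contains $0$ and, for each $i\in I$, the set $\partial g_i(a)$. If $v\in S_\epsilon$ has multipliers $\lambda$ and $x\in C$, then

$$\langle v,x-a\rangle\le\sum_{i\in I}\lambda^ig_i(x)+n\epsilon\le n\epsilon .$$

Therefore $K\subseteq N_C(a)$. The reverse inclusion depends on the following lemma.

**Lemma 3.1.** *Let $i\in I$, and let $s\in\partial g_i(a)$ satisfy $-s\in K$. If $d\in(E\cap K)^\circ$, then $g_i(a+td)=t\langle s,d\rangle$ for all sufficiently small $t>0$.*

**Proof.** Translate so that $a=0$, and put $h(x):=g_i(x)-\langle s,x\rangle$. Then $h$ is convex, nonnegative and separable, with $h(0)=0$. In particular,

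$$h(x)=\sum_{l=1}^m h(x_le_l). \tag{3}$$

We claim that if $e\in E$ and $h(te)>0$ for all $t>0$, then $e\in K$. Given $\epsilon>0$, set $\mu:=\epsilon/h(\epsilon e)$. Let $x\in\mathbb R^m$ and $\tau:=\langle e,x\rangle$. If $\tau\ge\epsilon$, then (3) and convexity give

$$\mu h(x)\ \ge\ \mu h(\tau e)\ \ge\ \mu\,\frac{\tau}{\epsilon}\,h(\epsilon e)=\tau .$$

Since $h\ge0$, it follows that $\langle e,x\rangle\le\mu h(x)+\epsilon$ for every $x$. This says that $e+\mu s\in\partial_\epsilon(\mu g_i)(0)\subseteq S_\epsilon$. As $-\mu s\in K\subseteq S_\epsilon$, we get $e\in S_{2\epsilon}$. Since $\epsilon$ was arbitrary, the claim follows.

Now suppose $d_l\ne0$, and take $e:=\operatorname{sign}(d_l)\,e_l$. Then $\langle e,d\rangle>0$, so $e\notin K$. By the claim, $h(t_0e)=0$ for some $t_0>0$, and by convexity $h(te)=0$ for $0\le t\le t_0$. Thus every term of (3) vanishes at $x=td$ when $t>0$ is small. $\square$

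**Theorem 3.2.** *Let $g_1,\dots,g_n:\mathbb R^m\to\mathbb R$ be separable and convex, and let $a\in C$. Let $Q$ be the convex cone, containing $0$, generated by $E\cap K$ and the sets $\partial g_i(a)$, $i\in I$. Then*

$$N_C(a)=K=Q.$$

**Proof.** We already know that $Q\subseteq K\subseteq N_C(a)$. Put $T:=Q^\circ$. By (2), $Q$ is finitely generated, so $T^\circ=Q$ by (F2).

Let $d\in\operatorname{ri}T$. We show, for each $i$, that $g_i(a+td)\le0$ for all small $t>0$. For $i\notin I$ this holds by continuity. For $i\in I$, use (F1) to choose $s\in\partial g_i(a)$ with $\langle s,d\rangle=g_i'(a;d)$. Since $s\in Q$, the function $\langle s,\cdot\rangle$ is nonpositive on $T$. There are two cases.

* If $\langle s,d\rangle<0$, then $g_i'(a;d)<0$, so $g_i(a+td)<0$ for small $t>0$.
* If $\langle s,d\rangle=0$, then $\langle s,\cdot\rangle$ vanishes on $T$ by (F3). Hence $-s\in T^\circ=Q\subseteq K$. Also $d\in T\subseteq(E\cap K)^\circ$, so Lemma 3.1 gives $g_i(a+td)=0$ for small $t>0$.

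Thus $a+td\in C$ for small $t>0$. Consequently every $v\in N_C(a)$ satisfies $\langle v,d\rangle\le0$ for all $d\in\operatorname{ri}T$, and by (F3) for all $d\in T$. That is, $N_C(a)\subseteq T^\circ=Q$. $\square$

## 4. Optimality Conditions under Separable Constraints

The equivalence of (i) and (iii) below is the theorem of Li and Jeyakumar. Statement (ii) is a slightly sharper form, with a fixed subgradient of $f$ and exact complementarity.

**Theorem 4.1.** *Let $f:\mathbb R^m\to\mathbb R$ be convex, let $g_1,\dots,g_n:\mathbb R^m\to\mathbb R$ be separable and convex, and let $a\in C$. The following are equivalent.*

(i) *The point $a$ solves $(P)$.*

(ii) *There is $u\in\partial f(a)$ such that, for every $\epsilon>0$, some $\lambda\in\mathbb R^n_+$ satisfies*

$$-u\in\sum_{i=1}^n\partial_\epsilon(\lambda^ig_i)(a),\qquad \lambda^ig_i(a)=0\quad(i=1,\dots,n).$$

(iii) *There are sequences $\{\epsilon_k\}\subset\mathbb R_+$ and $\{\lambda_k\}\subset\mathbb R^n_+$ satisfying (1).*

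**Proof.** [(i) ⇒ (ii)] By (F4) and Theorem 3.2, some $u\in\partial f(a)$ has $-u\in N_C(a)=K$. This is (ii).

[(ii) ⇒ (iii)] Take $\epsilon_k=1/k$.

[(iii) ⇒ (i)] For each $k$, write $0$ as a sum of vectors as in (1) and add their subgradient inequalities. This gives

$$f(x)+\sum_{i=1}^n\lambda_k^ig_i(x)\ \ge\ f(a)+\sum_{i=1}^n\lambda^i_kg_i(a)-n\epsilon_k\qquad\text{for all }x\in\mathbb R^m. \tag{4}$$

For $x\in C$ the left side is at most $f(x)$, while the right side tends to $f(a)$. Hence $f(x)\ge f(a)$. $\square$

**Remark 4.2.** Inequality (4) shows that, under the hypotheses of Theorem 4.1, there is no Lagrangian duality gap whenever $(P)$ has a solution. So the case of Tseng's theorem used in [6], with a linear objective whose minimum is attained, is a consequence of the proof above. We do not reprove Tseng's theorem for extended-valued functions or unattained infima, nor the separate sum formulas of [6, Section 3].

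Separability of the constraints cannot be omitted from Theorem 4.1; see [6, Example 4.5]. The following example shows a chain of degenerate constraints, which the cone $K$ handles all at once.

**Example 4.3.** On $\mathbb R^2$, let $f(x)=x_2$, $g_1(x)=x_1^2$ and $g_2(x)=x_2^2-x_1$. Then $C=\{0\}$, and no ordinary Lagrange multiplier exists at $a=0$.

The claim in the proof of Lemma 3.1, applied to $g_1$ with $s=0$, gives $\pm e_1\in K$. In particular $-\nabla g_2(0)=e_1\in K$, so the same claim applied to $g_2$ gives $\pm e_2\in K$. Hence $Q=\mathbb R^2=N_C(0)$.

To see the multipliers explicitly, note that for $\alpha,\beta\ge0$,

$$\partial_\epsilon(\alpha g_1)(0)=\{(w,0):w^2\le4\alpha\epsilon\},\qquad \partial_\epsilon(\beta g_2)(0)=\{(-\beta,z):z^2\le4\beta\epsilon\}.$$

Statement (ii) therefore holds with $\beta=1/(4\epsilon)$ and $\alpha=1/(64\epsilon^3)$, through the identity $(0,-1)=(\beta,0)+(-\beta,-1)$. These are the smallest possible multipliers. They grow at different rates as $\epsilon\to0$, but the proof of Theorem 3.2 never has to compare such rates.

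## References

[1] R. A. Abrams, L. Kerzner: A simplified test for optimality, J. Optim. Theory Appl. 25 (1978) 161–170.

[2] A. Ben-Tal, A. Ben-Israel, S. Zlobec: Characterization of optimality in convex programming without a constraint qualification, J. Optim. Theory Appl. 20 (1976) 417–437.

[3] D. P. Bertsekas: Extended monotropic programming and duality, J. Optim. Theory Appl. 139 (2008) 209–225.

[4] J. M. Borwein, H. Wolkowicz: Characterization of optimality for the abstract convex program with finite dimensional range, J. Austral. Math. Soc. Ser. A 30 (1981) 390–411.

[5] V. Jeyakumar, G. M. Lee, N. Dinh: New sequential Lagrange multiplier conditions characterizing optimality without constraint qualification for convex programs, SIAM J. Optim. 14 (2003) 534–547.

[6] G. Y. Li, V. Jeyakumar: Qualification-free optimality conditions for convex programs with separable inequality constraints, J. Convex Analysis 16 (2009) 845–856.

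[7] R. T. Rockafellar: Convex Analysis, Princeton Univ. Press, Princeton (1970).

[8] R. T. Rockafellar: Ordinary convex programs without a duality gap, J. Optim. Theory Appl. 7 (1971) 143–148.

[9] R. T. Rockafellar: Network Flows and Monotropic Optimization, Wiley, New York (1984).

[10] M. S. Scott: Bilateral facial reduction: qualification-free subdifferential calculus and exact duality, arXiv:2510.12244.

[11] S. Suzuki, D. Kuroiwa: Duality theorems for separable convex programming without qualifications, J. Optim. Theory Appl. 172 (2017) 669–683.

[12] P. Tseng: Some convex programs without a duality gap, Math. Program. 116 (2009) 553–578.

[13] H. Wolkowicz: Geometry of optimality conditions and constraint qualifications: the convex case, Math. Program. 19 (1980) 32–60.
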